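# Estimating the Brownian variance in a perturbed monotone degradation process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the perturbed gamma model, three moments determine the variance of the Brownian perturbation. We ask how well this variance can be estimated when the gamma process is replaced by an unknown subordinator. We determine the minimax rate under regular and irregular inspections. The absence of negative jumps cubes the logarithm in the known rate for general Lévy processes. We then find the exact asymptotic minimax risk in two regimes. At low frequency its constant is given by an obstacle problem in a half-plane, and at very high frequency it equals $\frac12(3\pi/4)^{3/2}$. In all intermediate regimes the risk is located to within five per cent.

## 1. Introduction and model

Two families of Lévy processes dominate the modelling of wear. Abdel-Hameed [1] introduced the gamma wear process, whose paths increase as physical damage does. Doksum and Høyland [2] and Whitmore [3] worked with drifted Brownian motion, which accommodates readings that sometimes decrease. Bordes, Paroissin and Salami [4] added the two processes together. They estimated the parameters of the sum from three moments of irregularly spaced increments, and they discussed five inspection schemes. Later, Paroissin and Rabehasaina [5] studied failure times with an arbitrary subordinator in place of the gamma process.

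The method of [4] separates the perturbation from the wear through a relation between the first three cumulants of the gamma law. The physical argument for the model, however, supports only monotonicity. If the wear is a Poisson process of intensity $\mu$, for example, the moment estimator of the Brownian variance has asymptotic bias $(1-2^{-1/2})\mu$. It is natural to ask what monotonicity alone is worth. We therefore consider
$$D_t=Y_t+\tau B_t,\qquad t\ge0,$$
where $Y$ is an unknown subordinator with $\mathbb EY_1\le M$, $B$ is an independent Brownian motion, and $0\le\tau\le\bar\tau$. The quantity to be estimated is $\tau^2$.

Suppose that the inspections are $\Delta$ apart, with $\Delta$ bounded, and that the total observation time $T$ tends to infinity. We show that the minimax absolute error has order
$$\rho=\frac{M\bar\tau\sqrt\Delta}{(\log T)^{3/2}}.$$
All limit points of its ratio to $\rho$ lie between $\frac12(3\pi/4)^{3/2}\approx1.808$ and $3\pi/5\approx1.885$. We identify the limit when $\log(1/\Delta)/\log T$ tends to $0$ or to $\infty$.

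Earlier minimax results allow jumps of both signs. Neumann and Reiß [6] obtained logarithmic rates for the Lévy characteristics at a fixed sampling step. Jacod and Reiß [7] considered $N$ equidistant observations on $[0,1]$ and jumps of activity $r\in(1,2)$. They proved that the minimax rate for $\tau^2$ is $(N\log N)^{-(2-r)/2}$. Reiß [8] studied the related testing problem. These results reflect the fact that the characteristic function is informative only up to frequencies of order $(\log N/\Delta)^{1/2}$. When the jumps are positive, the exponent is holomorphic in a half-plane and can be extrapolated further. In the setting of [7], the minimax rate then becomes $(N\log^3N)^{-(2-r)/2}$.

The closest precedent for the exponent $3/2$ is due to Carpentier, Delattre, Roquain and Verzelen [9]. They found it, up to constants, for the smallest mean of a Gaussian sequence. We borrow their idea of combining a Chebyshev polynomial with the empirical Laplace transform. Lower bounds by moment matching and Hermite expansions come from Lepski, Nemirovski and Spokoiny [10] and Cai and Low [11]. The link between estimation and optimal recovery is developed by Donoho [12]. Butucea and Tsybakov [13] obtained exact constants in deconvolution problems where, as here, the bias dominates.

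Section 2 constructs the estimators and establishes first the rate and then the constants. Section 3 applies the results to the five schemes of [4].

## 2. General case

Each of $n$ independent items starts from $0$ and is inspected at finitely many deterministic instants. We list all the gaps between consecutive instants as $t_1,\dots,t_N$, and the corresponding independent increments as $X_1,\dots,X_N$. Put
$$\Delta=\min_jt_j,\qquad T=\sum_jt_j.$$
Throughout, $\Delta\le d_u$ for a fixed $d_u$.

Fix $M,\bar\tau>0$, and let $\mathcal C_1$ be the class of models described in Section 1. For comparison with [7] we also define a class $\mathcal C_r$ for $1<r<2$. In it, $\tau\le\bar\tau$ and $Y$ is a Lévy process with no Gaussian part and no negative jumps. Its Lévy measure $\nu$ and its drift $b$, for truncation at $1$, satisfy $|b|+\int(x^r\wedge1)\nu(dx)\le M$. The minimax risk is
$$\mathcal R_r=\inf_{\widehat\tau^2}\ \sup_{\mathcal C_r}\ \mathbb E|\widehat\tau^2-\tau^2|.$$

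We write $\mathcal Lm(s)=\int e^{-sx}m(dx)$ for measures and densities, and $\|m\|$ for the total variation norm. The centred normal density of variance $v$ is $\phi_v$, and $\phi=\phi_1$. Positive constants $c,C$ may depend on fixed parameters, but not on the design or on the model in the class.

### 2.1. Parameter estimation

All constructions and proofs use the rescaled process $D_{\Delta t}/(\bar\tau\sqrt\Delta)$. Then $\tau\le1$, all gaps are at least $1$, and estimation errors are divided by $\bar\tau^2$. The letters $T$ and $\Delta$ keep their original values, so the rescaled total time is $T/\Delta$. Set
$$\varepsilon=M\bar\tau^{-r}\Delta^{1-r/2},$$
which is bounded. Define the exponent $\psi$ by $\mathbb Ee^{-sD_t}=e^{t\psi(s)}$ for $\Re s\ge0$.

A subordinator with finite mean is described by the finite measure $m$ on $[0,\infty)$ that equals $x\nu(dx)$ on $(0,\infty)$ and has the linear drift as its mass at $0$. The rescaled class $\mathcal C_1$ is exactly
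$$\psi'(s)=\tau^2s-\mathcal Lm(s),\qquad \tau\le1,\quad m\ge0,\quad\|m\|\le\varepsilon.\tag{1}$$
For every $r\in[1,2)$, the rescaled characteristics satisfy
$$\psi'(s)=\tau^2s-b+\int x(1_{x\le1}-e^{-sx})\,\nu(dx),\qquad |b|+\int(x^r\wedge1)\,\nu(dx)\le C\varepsilon.\tag{2}$$
Indeed, for $r>1$, rescaling moves the truncation level to $\ell=1/(\bar\tau\sqrt\Delta)$. We then have $\int_{(0,\ell]}x^r\nu(dx)\le\varepsilon$, $\nu(\ell,\infty)\le M\Delta$, and a drift bounded by $M\sqrt\Delta/\bar\tau$. Moving the level back to $1$ changes the drift by at most $C\varepsilon$.

For a set $I$ of indices, put
$$Z(s)=\sum_{j\in I}\big(X_j+t_j\psi'(s)\big)e^{-sX_j},\qquad V(s)=\sum_{j\in I}t_je^{-sX_j}.$$
Since $\mathbb EZ(s)=0$ for $\Re s>0$, we estimate $\psi'$ by the tilted first moment
$$\widehat\psi'(s)=-\frac{\sum_{j\in I}X_je^{-sX_j}}{\sum_{j\in I}t_je^{-sX_j}}=\psi'(s)-\frac{Z(s)}{V(s)}.\tag{3}$$

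Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K\ge1$. Define coefficients $\beta_l$ by
$$P(x)=e^{-x}\,\mathsf T_K\big(2e^{-x/\sqrt K}-1\big)=\sum_{l=0}^K\beta_le^{-s_lx},\qquad s_l=1+l/\sqrt K.$$
Our first estimator $\widehat\tau_K^2$ is the projection on $[0,1]$ of
$$\frac1{1+2K^{3/2}}\sum_{l=0}^K\beta_l\,\widehat\psi'(s_l).\tag{4}$$

### 2.2. Asymptotic properties

We begin with a bound that depends on two models only through the difference of their exponents and a common component.

**Lemma 1.** *Let $\psi_0,\psi_1,\psi_\circ$ be exponents of Lévy processes. Assume that $\psi_\circ$ has a nonzero Gaussian part and that $\psi_0-\psi_\circ$ and $\psi_1-\psi_\circ$ are also exponents. Define $f$ and $g$ by*
$$\mathcal Lf=e^{\psi_\circ},\qquad \mathcal Lg=(\psi_1-\psi_0)e^{\psi_\circ}$$
*on the imaginary axis. The total variation distance $h$ between the laws of the data under $\psi_0$ and $\psi_1$ satisfies*
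$$h^2\le\frac T\Delta\int\frac{g^2}f.$$
*If the two Brownian variances differ by $d$, every estimator has risk at least $d(1-h)/2$ under one of the two models.*

**Proof.** Cut each gap $t_j$ into $\lfloor t_j\rfloor$ equal pieces. Observing these finer increments can only increase $h$. There are at most $T/\Delta$ pieces, each of some length $t\in[1,2]$.

For $0\le\theta\le1$, let $p_\theta$ be the density with exponent $t((1-\theta)\psi_0+\theta\psi_1)$. Then $p_\theta=f*\pi_\theta$ for a probability measure $\pi_\theta$, and Fourier inversion gives $\partial_\theta p_\theta=t\,g*\pi_\theta$. By the Cauchy–Schwarz inequality, $(g*\pi_\theta)^2\le p_\theta\cdot\big((g^2/f)*\pi_\theta\big)$. Hence
$$\int(\sqrt{p_1}-\sqrt{p_0})^2\le\frac14\int_0^1\!\!\int\frac{(\partial_\theta p_\theta)^2}{p_\theta}\,dx\,d\theta\le\int\frac{g^2}f.$$
The squared Hellinger distance is subadditive over independent observations and dominates $h^2$. The last assertion is Le Cam's two-point bound. ∎

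The next construction uses two special functions. Put
$$a=\Big(\frac4{3\pi}\Big)^{1/2},\qquad c_0=a^3,$$
and define, on the strip $|\Im\omega|\le\pi/4$,
$$\zeta(\omega)=a\frac{\sinh^2\omega}{\cosh\omega},\qquad\Theta(\omega)=a^2\Big(\frac32\omega+\frac14\sinh2\omega\Big).$$
For $\omega=v+iy$ we have
$$\Theta=a^2\Big(\frac32v+\frac14\sinh2v\cos2y\Big)+ia^2\Big(\frac32y+\frac14\cosh2v\sin2y\Big).\tag{5}$$
Thus $\Theta$ is real only on the real axis, which it maps increasingly onto itself. On the boundary of the strip, $|\sinh\omega|^2=|\cosh\omega|^2=\frac12\cosh2v$, so that
$$|\Im\Theta|=\frac{1+|\zeta|^2}2\qquad\text{for }y=\pm\pi/4.\tag{6}$$
Finally, $\zeta=a(\cosh\omega-1/\cosh\omega)$ shows that $\Re\zeta\ge c\cosh v-C$ throughout the strip.

**Lemma 2.** *Fix $\eta\in(0,1/2]$, and let $k\ge1$ and $0<d\le\eta$. There are finite Lévy measures $\nu_0,\nu_1$ on $(0,\infty)$ such that*
$$\int x\,\nu_i(dx)\le\frac{c_0\,d\,k^{3/2}}{1-\eta},\qquad\int x^r\nu_i(dx)\le Cd\,k^{3(2-r)/2}.$$
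*Give the two models Brownian variances $1-d$ and $1$, and choose their drifts so that their means agree. Then*
$$h^2\le C\,\frac T\Delta\,d^2k^2e^{-(1-\eta)k}.$$

**Proof.**

**A quadrature formula.** Write $\operatorname{sinc}x=(\sin x)/x$ and $k'=(1-\eta)k$, and let
$$w(\omega)=\frac{e^{-\zeta(\omega)}}{\cosh^3\omega}\operatorname{sinc}^2\frac{\eta k\Theta(\omega)}2.$$
For $l\in\mathbb Z$, let $\omega_l$ solve $k\Theta(\omega_l)=l\pi$. Put $\zeta_l=\zeta(\omega_l)\ge0$ and $w_l=w(\omega_l)\ge0$, so that $\zeta_0=0$ and $w_0=1$. On the real axis, $|\Theta|\le a^2|\sinh2\omega|$ and $w/\zeta\le4/(a\sinh^22\omega)$. Therefore
$$\frac{w_l}{\zeta_l}\le\frac{4c_0k^2}{\pi^2l^2},\qquad w_le^{\zeta_l}\le\frac4{\eta^2\pi^2l^2}\qquad(l\ne0).\tag{7}$$

For an integer $j\ge0$, the function $k\Theta'w\zeta^j/\sin(k\Theta)$ has poles in the strip only at the $\omega_l$, with residues $(-1)^lw_l\zeta_l^j$. Integrate it around rectangles with horizontal sides on $y=\pm\pi/4$ and vertical sides at points $v$ where $k\Theta(v)\in\pi(\mathbb Z+\frac12)$.

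On these contours, $|\sin k\Theta|\ge\frac14e^{k|\Im\Theta|}$. On the horizontal sides this follows from $k|\Im\Theta|\ge1/2$. On a vertical side, write $k(\Theta(v+iy)-\Theta(v))=\alpha+i\beta$. Formula (5) gives $|\alpha|\le|\beta|$, whence
$$|\sin k\Theta|^2=\cosh^2\beta-\sin^2\alpha\ge\tfrac12\cosh^2\beta.$$

Since $|\operatorname{sinc}x|\le e^{|\Im x|}$, the integrand is bounded by $Ck|\Theta'e^{-\zeta}|\,|\zeta|^je^{-k'|\Im\Theta|}$. The factor $e^{-\zeta}$ makes the vertical contributions tend to zero, and it makes $|\Theta'e^{-\zeta}|$ integrable on the horizontal lines. Using (6) and $x^{2j}e^{-k'x^2}\le j!/k'^j$, we obtain
$$\Big|\sum_l(-1)^lw_l\zeta_l^j\Big|^2\le Ck^2e^{-k'}\frac{j!}{k'^j},\tag{8}$$
with $C$ independent of $j$ and $k$.

**The two models.** Put $x_l=(1-\eta)\sqrt k\,\zeta_l$ and
$$\nu_0=d\sum_{l\text{ odd}}\frac{w_l}{x_l^2}\delta_{x_l},\qquad\nu_1=d\sum_{l\text{ even},\,l\neq0}\frac{w_l}{x_l^2}\delta_{x_l}.$$
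The sums of $l^{-2}$ over these two sets of integers are $\pi^2/4$ and $\pi^2/12$. Thus (7) gives the first moment bound. It also gives
$$w_l\zeta_l^{r-2}=w_l^{r-1}(w_l/\zeta_l)^{2-r}\le Ck^{2(2-r)}l^{-2},$$
and hence the second.

The differences between the cumulants of the two models are $\kappa_1=0$ and
$$\kappa_{j+2}=d\sum_l(-1)^lw_lx_l^j,\qquad j\ge0.$$
The term $l=0$ accounts for the Brownian variances. By (7), both models have an exponential moment, so $\psi_1-\psi_0=\sum_j\kappa_j(-s)^j/j!$ near $0$. By (8) this series is entire, and the identity extends to the imaginary axis by analytic continuation.

Apply Lemma 1 with $f=\phi_{1-\eta}$. Then $g=\sum_j\kappa_j(-1)^jf^{(j)}/j!$. Orthogonality of the Hermite polynomials and (8) give
$$\int\frac{g^2}f=\sum_{j\ge2}\frac{\kappa_j^2}{j!\,(1-\eta)^j}\le Cd^2k^2e^{-k'}\sum_{j\ge0}\frac{j!}{(j+2)!}.$$
The last sum equals $1$. ∎

We can now determine the rate.

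**Theorem 3.** *Let $1\le r<2$, and assume that*

- *$(\mathrm H_1)$ $T\le C_0N\Delta$ for a fixed $C_0$, that is, the mean gap is comparable to the shortest gap.*

*Then, up to constants depending only on $r,M,\bar\tau,d_u,C_0$,*
$$\mathcal R_r\asymp\frac1{\sqrt N}+\left(\frac{\Delta}{\log^3(e+N\Delta^{2-r})}\right)^{1-r/2}.$$
*The estimator (4) attains this rate for a suitable choice of $I$ and $K$.*

**Proof.**

**Upper bound.** Let $I$ index the rescaled gaps that are at most $2C_0$, so that $|I|\ge N/2$. Put $\Lambda=1+2K^{3/2}$. We have $P(0)=1$ and $P'(0)=-\Lambda$. On $[0,\infty)$ we also have $|P(x)|\le e^{-x}$ and $|P'(x)|\le\Lambda$, because $|\mathsf T_K'|\le K^2$ on $[-1,1]$. In particular, $|1-P(x)|\le2(\Lambda x)^{r-1}$. By (2),
$$\Big|\sum_l\beta_l\psi'(s_l)-\Lambda\tau^2\Big|=\Big|-b+\int x\big(1_{x\le1}-P(x)\big)\nu(dx)\Big|\le C\varepsilon\Lambda^{r-1}.$$

Next, $|\psi(s)|\le C(1+s^2)$ for $s\ge0$, and $|\psi'(s)|\le Cs$ for $s\ge1$. Using $x^2\le e^x+e^{-x}$, we find at each $s_l$ that
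$$\operatorname{Var}Z+\operatorname{Var}V\le|I|e^{CK},\qquad\mathbb EV\ge|I|e^{-CK}.$$
It follows that
$$\mathbb E\min(1,|Z/V|)\le\frac{2\,\mathbb E|Z|}{\mathbb EV}+\mathbb P\big(V<\tfrac12\mathbb EV\big)\le\frac{e^{CK}}{\sqrt{|I|}}.$$

The $\beta_l$ alternate in sign, so $\sum_l|\beta_l|=\mathsf T_K(3)\le6^K$. Hence there are a constant $C_1$ and a random variable $W\ge0$ with
$$|\widehat\tau_K^2-\tau^2|\le C\varepsilon K^{-3(2-r)/2}+W,\qquad\mathbb EW\le e^{C_1K}|I|^{-1/2}.\tag{9}$$
Choose $K=\max\{1,\lfloor\log(|I|\varepsilon^2)/(4C_1)\rfloor\}$. If $|I|\varepsilon^2\le1$, then $\mathbb EW\le CN^{-1/2}$. Otherwise
$$\mathbb EW\le C\varepsilon(|I|\varepsilon^2)^{-1/4}.\tag{10}$$
In both cases the upper bound follows.

**Lower bound.** The Gaussian submodel $Y=0$ gives the lower bound $cN^{-1/2}$ for every design. For the other term, apply Lemma 2 with
$$\eta=\tfrac12,\qquad k=4\log(e+N\varepsilon^2),\qquad d=c\,\varepsilon k^{-3(2-r)/2}.$$
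If $c$ is small, then $d\le1/2$, $h\le1/2$ and $\int x^r\nu_i(dx)\le\varepsilon/2$. For $r=1$, choose nonnegative drifts that make both means equal to $\varepsilon$. For $r>1$, centre both processes, so that in the original units $|b|\le\int x^r\nu_i(dx)\le M/2$. In either case both models belong to $\mathcal C_r$, and Lemma 1 gives a risk of at least $d/4$. ∎

### 2.3. Exact constants

From now on $r=1$. Let $\mathbb H=\{\Re z>0\}$ and $\mathbb D_+=\{\Re z\ge0,\ |z|\le1\}$. Consider the obstacle
$$\chi(z)=\tfrac12(1-|z|^2)_+.$$
Let $U$ be the infimum of all superharmonic functions on $\mathbb H$ that majorize $\chi$. Its lower semicontinuous regularization is superharmonic [14] and still majorizes the continuous function $\chi$. So $U$ is itself superharmonic. Define
$$c_*=\liminf_{x\to+\infty}xU(x).$$

**Lemma 4.** *We have $5/(6\pi)\le c_*\le1$.*

**Proof.** The harmonic function $\Re(1+z)^{-1}$ majorizes $\chi$, which gives the upper bound.

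The map $z\mapsto z-1/(4z)$ sends $\mathbb H\cap\{|z|>1/2\}$ conformally onto $\mathbb H$. In the new variable, $U$ dominates the Poisson integral of the boundary values of $\chi$. The half-circle, on which $\chi=3/8$, becomes $[-i,i]$. Letting $x\to\infty$ yields
$$c_*\ge\frac1\pi\left(\frac34+\int_{1/2}^1(1-y^2)\Big(1-\frac1{4y^2}\Big)dy\right)=\frac5{6\pi}.\qquad∎$$

The following lemma is a dual, limiting form of Markov's inequality for polynomials.

**Lemma 5.** *Let $L>0$, and let $m_k$ be signed measures on $[0,\infty)$ with $\|m_k\|\le2$. Suppose that*
$$\limsup_k|Lx-\mathcal Lm_k(x)|\le Ce^{-1/x}\qquad(0<x<1).$$
*Then $L\le1$.*

**Proof.** A vague limit point $m$ satisfies the same bounds. Put
$$H(v)=\frac1{\sqrt{\pi v}}\Big(2Lv-\int\cos(2\sqrt{yv})\,m(dy)\Big),\qquad v>0.$$
The Laplace transform of $\cos(2\sqrt{yv})/\sqrt{\pi v}$ is $p^{-1/2}e^{-y/p}$. Therefore
$$\mathcal LH(p)=p^{-1/2}\big(L/p-\mathcal Lm(1/p)\big)=O(e^{-p})\qquad(p\to+\infty).$$
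The entire function $\int_0^1e^{p(1-v)}H(v)\,dv$ is thus bounded on the positive axis. It is also bounded on $\Re p\le0$, and it has exponential type. The Phragmén–Lindelöf principle in the two remaining quadrants shows that it is bounded, hence constant. Its limit at $-\infty$ is zero, so $H=0$ on $(0,1]$. At $v=1$ this gives $2L\le\|m\|\le2$. ∎

We deduce two inequalities, one for each constant. Write
$$\gamma_{d,m}=-d\phi'+m*\phi.$$

**Lemma 6.** *Let $k\to\infty$. For each $k$, let $d$ be real and let $m$ be a signed measure on $[0,\infty)$ with $\|m\|\le2$.*

*(a) If $|dz-\mathcal Lm(z)|\le2e^{-k\chi(z)}$ on $\mathbb D_+$, then $\limsup c_*k|d|\le1$.*

*(b) If $|\gamma_{d,m}(x)|\le2e^{-k/2-x^2/4}$ for real $|x|\le A_k\sqrt k$, where $A_k\to\infty$, then $\limsup c_0k^{3/2}|d|\le1$.*

**Proof.** Suppose that a conclusion fails. Pass to a subsequence and multiply $(d,m)$ by a number in $[-1,1]$. We may then assume that $c_*kd=L$ in (a), or $c_0k^{3/2}d=L$ in (b), for a fixed $L>1$.

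**Part (a).** The function
$$\frac{dz-\mathcal Lm(z)}{\sqrt2\,(2+dz)}$$
has modulus at most $1$ on $\mathbb H$ and at most $e^{-k\chi}$ on $\mathbb D_+$. By the definition of $U$, its modulus is at most $e^{-kU}$. Taking $z=c_*kx$ gives
$$\limsup_k|Lx-\mathcal Lm(c_*kx)|\le\sqrt2\,(2+Lx)e^{-1/x}.$$
This contradicts Lemma 5.

**Part (b).** On the strip $0\le\Im\omega\le\pi/4$, with $0$ removed, define
$$F=-ia\frac{\cosh^2\omega}{\sinh\omega},\qquad u=\zeta+F,\qquad S=\frac{F^2}2-i\Theta,\qquad\Pi=\Big(1+\frac i{k\omega}\Big)\cosh\omega.$$
We have $\Re(i/\omega)\ge0$ and $|u|\le C(|\cosh\omega|+1/|\omega|)$. Hence $1+|u|/k\le C|\Pi|$. Since $m$ is carried by $[0,\infty)$, the entire function $\gamma=\gamma_{d,m}$ satisfies
$$|\gamma(\sqrt k\,u)|\le C_2|\Pi|e^{kJ(u)},\qquad J(u)=\tfrac12\big((\Re u)_+^2-\Re(u^2)\big).$$
Take $C_2$ large enough that $C_2|\Pi|\ge2$. The function
$$H_k=\frac1k\log\frac{|\gamma(\sqrt k\,u)|}{C_2|\Pi|}+\Re S$$
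is subharmonic, and
$$H_k\le J(u)+\Re S=\tfrac12(\Re u)_+^2-\Re\big(\zeta F+\tfrac12\zeta^2+i\Theta\big)\le Ce^{2|\Re\omega|}.\tag{11}$$
The last bound also holds near $0$. Indeed, $\zeta F=-ia^2\sinh\omega\cosh\omega$, and $u=-ia/\omega+O(1)$ has its real part bounded above there.

On the real axis, $\zeta\ge0$, $\Theta$ is real and $F$ is imaginary. Thus $J(u)+\Re S=0$, and $H_k\le0$.

On the upper side, $F=\bar\zeta$. Thus $u=2\Re\zeta$ is real, and (6) gives $\Re S=\frac12+\frac14u^2$. By hypothesis, $H_k\le0$ on the part of this side where $|u|\le A_k$.

The growth in (11) is slower than the critical growth $e^{4|\Re\omega|}$ for this strip, and $H_k$ is bounded above near $0$. By the Phragmén–Lindelöf principle, $H_k$ is at most the Poisson integral of the positive part of its boundary values. For $0<\vartheta\le\pi/8$, the Poisson kernel of the upper side at $i\vartheta$ is
$$\frac2\pi\,\frac{\sin4\vartheta}{\cosh4v+\cos4\vartheta}\le C\vartheta e^{-4|v|}.$$
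Consequently, uniformly in $\vartheta$,
$$H_k(i\vartheta)\le C\vartheta\int_{|u(v+i\pi/4)|>A_k}e^{-2|v|}dv=\vartheta\,o(1).\tag{12}$$

As $\vartheta\downarrow0$, $u(i\vartheta)$ is real and equivalent to $-a/\vartheta$. Moreover,
$$\big(S-\tfrac12u^2\big)(i\vartheta)=a^2\vartheta+O(\vartheta^3).$$
Fix $x\in(0,1)$ and choose $\vartheta\sim1/(a^2kx)$ such that $u(i\vartheta)=-c_0kx$. Then $\Pi(i\vartheta)\to1+a^2x$. Now use the identity
$$-\frac{\gamma(-s)}{\phi(s)}=ds-\int e^{-sy}e^{-y^2/2}m(dy)$$
at $s=c_0k^{3/2}x$. Together with (12), it gives
$$\limsup_k\Big|Lx-\int e^{-c_0k^{3/2}xy}e^{-y^2/2}m(dy)\Big|\le Ce^{-1/x}.$$
This again contradicts Lemma 5. ∎

The next lemma shows that the constant in part (a) cannot be improved. It supplies the least favourable models at low frequency.

**Lemma 7.** *Fix $\eta\in(0,1)$, and put $d=(1-\eta)/(c_*k)$. For all large $k$ there is a real signed measure $m$ on $[0,\infty)$ such that $\|m^\pm\|\le1+\eta$ and*
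$$|dz-\mathcal Lm(z)|\le C(1+|z|)e^{-k\chi(z)}\qquad(\Re z\ge0).$$

**Proof.**

**A rational approximation.** We first construct an integer $p$ and a real rational function $\Phi$ such that
$$|\Phi|\le e^{-p\chi}\ \text{ on }\overline{\mathbb H},\qquad\Phi(z)=1-\frac\lambda z+O(z^{-2})\ \text{ at }\infty,\qquad0<\frac\lambda p<\frac{c_*}{1-\eta}.\tag{13}$$
Let
$$G(z,w)=\frac1{2\Re w}\log\Big|\frac{z+\bar w}{z-w}\Big|,$$
extended by $\Re z/|z-w|^2$ when $\Re w=0$. The Riesz–Herglotz representation [14] writes a nonnegative superharmonic function on $\mathbb H$ as a nonnegative multiple of $\Re z$ plus $\int G(z,w)\mu(dw)$, where $\mu\ge0$ is a measure on $\overline{\mathbb H}$. For $U$ the multiple is zero, since $U$ is bounded. As $xG(x,w)\to1$ when $x\to\infty$, Fatou's lemma gives $\|\mu\|\le c_*$.

Fix $\delta>0$. The continuous functions $\int_{|w|\le j}\min(G(z,w),j)\,\mu(dw)$ increase to $U$. One of them therefore exceeds $\chi-\delta$ on the compact set $\delta+\mathbb D_+$. By uniform continuity of the truncated kernel, this inequality persists for a finitely supported measure in $\mathbb H$ of mass at most $c_*$. For every large integer $p_0$, it also persists after the mass at each atom $w_l$ is rounded down to the form $2n_l\Re w_l/p_0$, with $n_l$ an integer.

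Put
$$\Phi_1(z)=\Big(\frac z{z+1}\Big)^{\lceil6p_0\delta\rceil}\prod_l\Big(\frac{z+\delta-w_l}{z+\delta+\bar w_l}\Big)^{n_l}.$$
Since $\chi$ is $1$-Lipschitz, the product over $l$ has modulus at most $e^{-p_0\chi+2p_0\delta}$ on $\mathbb D_+$. There we also have $|z/(z+1)|\le2^{-1/2}<e^{-1/3}$. All factors have modulus at most $1$ on $\overline{\mathbb H}$, so $|\Phi_1|\le e^{-p_0\chi}$ on $\overline{\mathbb H}$.

Take $\Phi(z)=\Phi_1(z)\overline{\Phi_1(\bar z)}$ and $p=2p_0$. Then $0<\lambda/p\le c_*+6\delta+1/p_0$. This proves (13) for small $\delta$ and large $p_0$.

**An extremal measure for Lemma 5.** Let
$$m_*=\frac23\delta_0+\sum_{l\ge1}\frac{8(-1)^l}{\pi^2l^2}\delta_{\pi^2l^2/4},\qquad Q(z)=z-\mathcal Lm_*(z).$$
Both $m_*^+$ and $m_*^-$ have mass $1$, so $Q(0)=0$. Poisson summation gives
$$Q'(z)=\sum_{l\in\mathbb Z}(-1)^le^{-\pi^2l^2z/4}=\frac2{\sqrt{\pi z}}\sum_{l\in\mathbb Z}e^{-(2l+1)^2/z}.$$
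When $\Re(1/z)\ge1$, integrate the last series along $[0,z]$. Otherwise use $|Q(z)|\le|z|+2$. In both cases,
$$|e^{1/z}Q(z)|\le C(1+|z|)\qquad(\Re z\ge0,\ z\neq0).\tag{14}$$

**Replacing $e^{-1/z}$ by a power of $\Phi$.** Let $j=\lceil k/p\rceil$ and $\Lambda=j\lambda$. For a new $\delta>0$, define
$$Q_\delta(z)=Q(z)\Big(\frac z{z+\delta}\Big)^2,\qquad E_j(z)=e^{1/z}\Phi(\Lambda z)^j-1,\qquad q=Q_\delta(1+E_j).$$
If a function on the imaginary axis is the transform of a finite measure on $\mathbb R$, write $\|\cdot\|_*$ for the norm of that measure. This norm is submultiplicative. We show that $\|q-Q\|_*$ can be made small.

The function $\delta/(z+\delta)$ is the transform of an exponential law, and $m_*$ has total mass zero. Hence
$$\Big\|\frac{\delta\,Q(z)}{z+\delta}\Big\|_*\le2\delta+2\int(1-e^{-\delta x})\,|m_*|(dx).$$
The right side tends to zero with $\delta$, and $\|Q_\delta-Q\|_*$ is at most three times the left side. Fix $\delta$ so that $\|Q_\delta-Q\|_*\le\eta/2$.

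Next, write
$$q-Q_\delta=\frac{Q(z)}{z+1}\,e_j(z),\qquad e_j(z)=(z+1)\Big(\frac z{z+\delta}\Big)^2E_j(z).$$
The first factor has finite norm. By (13), $E_j\to0$ locally uniformly on $\mathbb C\setminus\{0\}$, and $|E_j|\le C|z|^{-2}$ for $|z|\ge1$ and large $j$. On the imaginary axis, $|\Phi|\le1$ and $|\Phi'|\le C|z|^{-2}$, which give $|E_j|\le2$ and $|E_j'|\le C|z|^{-2}$. Thus $|e_j|+|e_j'|\le C/(1+|z|)$ on this axis.

By dominated convergence, $e_j$ and $e_j'$ tend to zero in $L^2$. Plancherel's theorem and the Cauchy–Schwarz inequality then give $\|e_j\|_*\to0$.

For large $k$ we therefore have $q(z)=z-\mathcal L\widetilde m(z)$ on the imaginary axis, with $\|\widetilde m-m_*\|\le\eta$. The measure $\widetilde m$ is real because $q(\bar z)=\overline{q(z)}$. By (13) and (14), $z-q(z)$ is holomorphic on $\mathbb H$, and bounded and continuous on $\overline{\mathbb H}$. The Paley–Wiener theorem shows that $\widetilde m$ is carried by $[0,\infty)$ and that the identity holds on $\overline{\mathbb H}$.

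Finally, (14) gives
$$|q(z/\Lambda)|\le C(1+|z|)|\Phi(z)|^j\le C(1+|z|)e^{-k\chi(z)}.$$
Since $d\Lambda\le1$ for large $k$, the function $d\Lambda\,q(z/\Lambda)$ has the required form. ∎

We come to the main result.

**Theorem 8.** *Consider a sequence of designs such that*

- *$(\mathrm H_2)$ $T\to\infty$ and, for every $\eta>0$, the gaps not exceeding $(1+\eta)\Delta$ have total length $T^{1-o(1)}$.*

*Put $\rho=M\bar\tau\sqrt\Delta/(\log T)^{3/2}$. Then*
$$\frac12\Big(\frac{3\pi}4\Big)^{3/2}=\frac1{2c_0}\le\liminf\frac{\mathcal R_1}\rho\le\limsup\frac{\mathcal R_1}\rho\le\frac1{2c_*}\le\frac{3\pi}5.$$
*Moreover:*

*(i) if $\log(1/\Delta)/\log T\to0$, then $\mathcal R_1/\rho\to1/(2c_*)$;*

*(ii) if $\log(1/\Delta)/\log T\to\infty$, then $\mathcal R_1/\rho\to1/(2c_0)$.*

**Proof.** After rescaling, $\rho$ becomes $\varepsilon/(\log T)^{3/2}$, and $\varepsilon^2/\Delta$ is constant. We fix $\eta\in(0,1/4)$ and let it tend to zero at the end of each step.

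**General lower bound.** Apply Lemma 2 with
$$k=(1+2\eta)\log T,\qquad d=\frac{(1-\eta)\varepsilon}{c_0k^{3/2}}.$$
Choose nonnegative drifts that make both means equal to $\varepsilon$. Both models satisfy (1), and $h^2\le CTe^{-(1-\eta)k}\to0$. By Lemma 1, the risk is at least $(1-o(1))d/2$.

**From intervals to estimators.** Split the indices with $t_j\le1+\eta$ into two halves. By (9) and (10), the first half provides a pilot estimator $\widetilde v$ such that, for large $T$,
$$|\widetilde v-\tau^2|\le\varepsilon/2+W,\qquad\mathbb EW\le\varepsilon T^{-1/5}.$$
In the second half, choose a largest set $I$ whose gaps lie in an interval of length $(\log T)^{-2}$. By $(\mathrm H_2)$ and the pigeonhole principle, $|I|\varepsilon^2=T^{1+o(1)}$.

We shall construct random intervals $\mathcal F$ whose length is at most a deterministic number $\ell$, and which contain $\tau^2$ with probability at least $1-T^{-c}$, uniformly over (1). Project the midpoint of $\mathcal F$ on $[\widetilde v-\varepsilon,\widetilde v+\varepsilon]$, and use $\widetilde v$ if $\mathcal F$ is empty.

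The error is at most $\ell/2$ when $\tau^2\in\mathcal F$ and $W\le\varepsilon/2$. It is always at most $3\varepsilon/2+W$. The risk is therefore at most
$$\ell/2+O(\varepsilon T^{-c}).\tag{15}$$

**General upper bound.** Put $k=(1-\eta)\log T$, $R^2=k/(1+\eta)$ and $t=\max_{j\in I}t_j$. Let $\widetilde Z$ and $\widetilde V$ be $Z$ and $V-\mathbb EV$, each divided by $|I|e^{t\psi(s)}$.

By (1), $\psi(\sigma)\le\tau^2\sigma^2/2$ for $\sigma\ge0$, and $|\psi(s)-\tau^2s^2/2|\le\varepsilon|s|$ for $\Re s\ge0$. We also have $x^2\le e^x+e^{-x}$ and $2(\Re s)^2-\Re(s^2)=|s|^2$. Hence, for $\Re s\ge1/2$ and $|s|\le R+2$,
$$\mathbb E\big(|\widetilde Z(s)|^2+|\widetilde V(s)|^2\big)\le|I|^{-1}e^{t|s|^2+O(R)}\le\varepsilon^2T^{-\eta+o(1)}e^{-2k\chi((s-1)/R)}.$$

The functions $\widetilde Z$ and $\widetilde V$ are holomorphic. At each point of $1+R\mathbb D_+$, their squared moduli are bounded by their averages over a disc of radius $1/2$. The exponential weight varies by a factor $e^{O(R)}=T^{o(1)}$ over such a disc, and the union of the discs has area $O(R^2)$. Thus
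$$\mathbb E\sup_{z\in\mathbb D_+}e^{2k\chi(z)}\big(|\widetilde Z|^2+|\widetilde V|^2\big)(1+Rz)\le\varepsilon^2T^{-\eta+o(1)}.$$
On the same set, $(t_j-t)\psi(s)\to0$ uniformly, so $\mathbb EV/(|I|e^{t\psi})=t+o(1)$. By (3) and Markov's inequality, with probability at least $1-T^{-\eta/2}$ the true pair $(v,m)=(\tau^2,m)$ satisfies
$$\big|\widehat\psi'(s)-vs+\mathcal Lm(s)\big|\le\varepsilon e^{-k\chi(z)}\qquad(s=1+Rz,\ z\in\mathbb D_+).\tag{16}$$

Let $\mathcal F$ be the set of $v\in[0,1]$ for which (16) holds with some $m\ge0$ of mass at most $\varepsilon$. The constraints are convex and these measures form a vaguely compact set. So $\mathcal F$ is a compact interval with measurable endpoints, or is empty.

Take two admissible pairs whose first coordinates differ by $d\ge0$. Subtract their constraints, absorb the constant term $d$ into an atom at $0$, and divide by $\varepsilon+d/2$. Lemma 6(a) applies and gives
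$$c_*k\,\frac{dR}{\varepsilon+d/2}\le1+o(1).$$
We may therefore take $\ell=(1+o(1))\varepsilon/(c_*kR)$. Together with (15) and Lemma 4, this proves the general upper bound.

**Lower bound in (i).** Now put $k=(1+\eta)\log T$ and $R^2=k/(1-3\eta)$. Let $q(z)=dz-\mathcal Lm(z)$ be given by Lemma 7. For $\Re s\ge-1$, write
$$(1-3\eta)\,\varepsilon\,q\Big(\frac{s+1}R\Big)=d's-\mathcal Lm'(s),\qquad d'=\frac{(1-3\eta)(1-\eta)\varepsilon}{c_*kR}.$$
For large $T$,
$$\|m'^\pm\|\le(1-3\eta)(1+\eta)\varepsilon+d'\le(1-\eta)\varepsilon.$$

Let $m_\circ$ describe the compound Poisson process with mean $\eta\varepsilon$ per unit time and exponential jumps of rate $3/2$. The two models
$$(\tau_0^2,m_0)=(1-d',\ m_\circ+m'^-),\qquad(\tau_1^2,m_1)=(1,\ m_\circ+m'^+)$$
satisfy (1), and $\psi_1'-\psi_0'=d's-\mathcal Lm'(s)$. Integrate the bound of Lemma 7, using $\chi(z)\ge(1-|z|^2)/2$. This yields
$$|\psi_1(s)-\psi_0(s)|\le C\varepsilon\,e^{-k/2+(1-2\eta)|s|^2/2}\qquad(\Re s\ge-1).$$

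Apply Lemma 1 with the common component $(1-\eta,m_\circ)$. For $\sigma\ge-1$,
$$|\mathcal Lg(\sigma+iy)|\le C\varepsilon\,e^{-k/2+(2-3\eta)\sigma^2/2-\eta y^2/2}.$$
Shift the line of inversion to $\sigma=-1$ when $x\ge0$, and to $\sigma=-x/(2-3\eta)$ when $x<0$. Bound $f$ from below by retaining the event of exactly one jump in the first case, and of no jump in the second. We obtain
$$g(x)^2\le C\varepsilon^2e^{-k}e^{-2x},\qquad f(x)\ge c\,\varepsilon e^{-3x/2}\qquad(x\ge0),$$
$$g(x)^2\le C\varepsilon^2e^{-k}e^{-x^2/(2-3\eta)},\qquad f(x)\ge c\,e^{-x^2/(2-2\eta)}\qquad(x<0).$$
Hence $\int g^2/f\le C\varepsilon e^{-k}$, and $h^2\le C\Delta^{-1/2}T^{-\eta}$. Under the assumption of (i), this tends to zero. The risk is at least $(1-o(1))d'/2$, which proves (i).

**Upper bound in (ii).** Rescale with $(1+\eta)\bar\tau$ in place of $\bar\tau$. This costs a factor $1+\eta$ in the final bound and ensures that $\tau^2\le(1+\eta)^{-2}$. Project the pilot on $[0,(1+\eta)^{-2}]$.

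Put $d=(\tau^2-\widetilde v)/\varepsilon$. We have $|d|\le1$ with probability at least $1-2T^{-1/5}$. We work conditionally on a value of the pilot for which this holds. Let $k=(1-\eta)\log T$. Since $\log(1/\varepsilon)/k\to\infty$, we can choose $A\to\infty$ with $A\le k$ and $\varepsilon\le e^{-A^2k}$.

For $j\in I$, put $b_j=1-t_j\widetilde v$, which lies in $[\eta/(1+\eta),1]$. Define
$$\widehat\gamma(x)=\frac1{\varepsilon\sum_{j\in I}t_j}\sum_{j\in I}\Big(x\,\phi_{b_j}(x-X_j)+\phi_{b_j}'(x-X_j)\Big).$$
The function $p_j(x)=\mathbb E\phi_{b_j}(x-X_j)$ is the density of $Y_{t_j}$ plus an independent centred normal variable of variance $1+t_j\varepsilon d$. Differentiating its Laplace transform gives the classical identity
$$xp_j+p_j'=t_j(-\varepsilon d\,p_j'+m*p_j).$$
Since $\mathbb EY_{t_j}\le2\varepsilon$, we have $\|p_j-\phi\|_\infty+\|p_j'-\phi'\|_\infty\le C\varepsilon$. Therefore
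$$\mathbb E\widehat\gamma=\gamma_{d,m/\varepsilon}+O(\varepsilon)$$
uniformly on $\mathbb R$.

For $|x|\le A\sqrt k$, we have $\varepsilon=o(e^{-k/2-x^2/4})$ and $p_j(x)\le Ce^{-x^2/2}$. Also, $(\phi_{b_j}^{(i)})^2\le C\phi_{b_j}$ for $i=0,1,2$. It follows that, on this range,
$$\operatorname{Var}\widehat\gamma(x)+\operatorname{Var}\widehat\gamma'(x)\le\frac{C(1+x^2)e^{-x^2/2}}{|I|\varepsilon^2}.$$
On an interval of length at least $1$, every smooth function $\Gamma$ satisfies $\sup\Gamma^2\le2\int(\Gamma^2+\Gamma'^2)$. Applied to $\Gamma=e^{x^2/4}(\widehat\gamma-\mathbb E\widehat\gamma)$, this gives $\mathbb E\sup\Gamma^2\le T^{-1+o(1)}$. Thus, with conditional probability at least $1-T^{-\eta/2}$,
$$|\widehat\gamma(x)-\gamma_{d,m/\varepsilon}(x)|\le e^{-k/2-x^2/4}\qquad(|x|\le A\sqrt k).\tag{17}$$

Let $\mathcal F$ consist of the numbers $\widetilde v+\varepsilon d$, with $|d|\le1$, for which (17) holds with some $m\ge0$ of mass at most $\varepsilon$. As before, this is an interval. By Lemma 6(b), its length is at most $(1+o(1))\varepsilon/(c_0k^{3/2})$. The bound (15) completes the proof. ∎

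### 2.4. Statistical inference

The sets $\mathcal F$ in the last proof are confidence intervals for $\tau^2$ that require no parametric assumption on the wear. Their coverage tends to one uniformly over $\mathcal C_1$. If $\eta$ tends to zero slowly enough, their lengths in the original units are at most $(1+o(1))\rho/c_*$ in regime (i) and $(1+o(1))\rho/c_0$ in regime (ii).

These lengths are optimal. Consider any interval with uniform coverage at least $1-\vartheta$, where $\vartheta<1/2$. The two models used for the corresponding lower bound have total variation distance tending to zero. Under either model, the interval therefore contains both variances with probability at least $1-2\vartheta-o(1)$.

## 3. Particular cases

We return to the five schemes of [4]. Let $N_i$ be the number of inspections of item $i$, and let $T_0$ be a fixed horizon.

- **Cases 1 and 2: the same regular or irregular instants for all items.** The shortest gap $\Delta$ is fixed and $\log T\sim\log n$. Theorem 8(i) gives
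$$\mathcal R_1\sim\frac{M\bar\tau\sqrt\Delta}{2c_*(\log n)^{3/2}}.$$
To first order, the schedule matters only through its shortest gap.

- **Case 3: $N_i=i$ regular instants on $[0,T_0]$.** Here $\Delta=T_0/n$ and $T=nT_0$, and $(\mathrm H_2)$ holds. All limit points of
$$\frac{\sqrt{n\log^3n}}{M\bar\tau\sqrt{T_0}}\;\mathcal R_1$$
lie in $[1.808,\,1.885]$.

- **Case 4: $N_i=i$ regular instants on $[0,iT_0]$.** Here $\Delta=T_0$ and $\log T\sim2\log n$, so
$$\mathcal R_1\sim\frac{M\bar\tau\sqrt{T_0}}{2c_*(2\log n)^{3/2}}.$$

- **Case 5: $N_i=2^{i-1}$ regular instants on $[0,T_0]$.** Theorem 3 applied to the last item, together with the Gaussian lower bound, gives $\mathcal R_1\asymp2^{-n/2}$. This is the only one of the five schemes in which monotonicity alone yields the rate $N^{-1/2}$.

Finally, take one item observed at $N$ equidistant instants on $[0,1]$, with $1<r<2$. Theorem 3 gives $\mathcal R_r\asymp(N\log^3N)^{-(2-r)/2}$. This is smaller than the minimax rate of [7], which allows jumps of both signs, by the factor $(\log N)^{2-r}$.

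## 4. Concluding remarks

Monotone wear can be separated from a Brownian perturbation without the gamma assumption, and with greater accuracy than is possible for general jumps. We have determined the rate under $(\mathrm H_1)$ and the exact constant at both ends of the range of sampling frequencies.

When $\log(1/\Delta)/\log T$ has a finite positive limit, as in Case 3, we have only bracketed the constant. Our results imply $0.265<c_*<0.277$, but they give no closed form for $c_*$ and do not decide whether $c_*<c_0$. The estimators use the bounds $M$ and $\bar\tau$, and we have not studied their behaviour in small samples.
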